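# How Many Stages of a Chain Must Be Trained Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn when to halt an $s$-stage pipeline if each training step may consult the hypothesis classes of only $k$ stages. We determine the trade-off between $k$, the sample size, and the ratio of the learned cost to that of the best chain. Training $\Theta(\sqrt s)$ stages together is necessary and sufficient for a constant ratio. Below this threshold the optimal ratio is $2^{\Theta(s/k^2)}$, and for single-stage base learners it is exactly $2^{s-1}$. For costs made of work done and value forgone, it is within $1$ of $s/k^2$. If the sample size must be polynomial in $s$ and linear in the VC dimension, the threshold rises to $\Theta(s/\log s)$. One boosting algorithm attains all of these bounds. The lower bounds are unconditional, and they allow arbitrary base learners, unlimited computation, and arbitrary output rules.

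## 1 Training a Pipeline in Pieces

Consider a production line that tests a part after each of a hundred operations. Whether the tenth test should discard the part depends on what the later tests would do with it. What those tests should do depends on which parts reach them. Detection cascades and early-exit classifiers have the same circularity.

Optimizing all of the rules at once removes it, but the search space is a product of a hundred hypothesis classes. Practical methods therefore work in pieces. Shelton, Huie and Kan [1] formulated this learning problem and argued that the stages must be trained together. Their Chained Boosting algorithm couples the stages through a common objective, yet each call to its base learner searches a single stage. They bound the gap between testing cost and a margin version of the training cost. This leaves open whether such a method can find a chain nearly as good as the best one.

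We show that it cannot, and we determine how much joint training is needed. The table gives the least number of stages that a training step must handle together.

| Goal | Any dependence of the sample size on $s$ | Polynomial dependence |
|---|---|---|
| Twice the optimal cost | $\Theta(\sqrt s)$ | $\Theta(s/\log s)$ |
| Any finite multiple of it | $1$ | $\Theta(s/\log^2 s)$ |

All four entries come from one trade-off, stated in Theorem 8.

### 1.1 Problem Formulation

We use the model of [1], with $s\ge2$. An example has features $x=(x_1,\dots,x_s)$ and costs $c\in[0,1]^{s+1}$. Halting after stage $i$ costs $c_i$, and never halting costs $c_{s+1}$. Superscripts index examples, $[s]=\{1,\dots,s\}$, $\mathcal I$ is the indicator function, and $\log$ has base 2.

Stage $i$ has a nonempty class $\mathcal H_i$ of $\{0,1\}$-valued functions of $x_i$, with VC dimension at most $d$ and the usual measurability properties. The value 1 is a vote to halt. A *chain* $h\in\prod_i\mathcal H_i$ produces votes $h(x)\in\{0,1\}^s$. Let $\tau(z)$ be the position of the first 1 in $z$, with $\tau(0)=s+1$. The benchmark is
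$$\mathrm{OPT}=\inf_h E\big[c_{\tau(h(x))}\big].$$
A learner may output any stopping rule whose decision at stage $i$ depends only on $x_1,\dots,x_i$.

We consider two families of costs. *General costs* are unrestricted. *Work-penalty costs* are sums of a nonnegative nondecreasing vector (work done) and a nonnegative nonincreasing vector (a penalty for halting early).

**Definition 1.** *A learner is* $k$-local *if it has the following form. It keeps a record, which initially holds the sample and its random coins. At each step it uses the record to choose a set $T$ of at most $k$ stages. A subroutine then reads the record and the entire classes $\mathcal H_i$, $i\in T$, and appends one $\{0,1\}$-valued function of $x$ to the record. The output is computed from the final record.*

Computation is unlimited, and the appended function is arbitrary. The subroutine may therefore be an exact optimizer, an improper learner, or a procedure that encodes a message in its output.

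**Definition 2.** *Let $\rho,B\ge1$. A* $(k,\rho,B)$-learner *for a family of costs is a $k$-local learner with the following properties. Given $d\ge1$ and $\varepsilon\in(0,1)$, it uses at most $Bd/\varepsilon^2$ independent examples. For fixed $s$ and $\varepsilon$, it takes $2^{o(d)}$ steps. For all classes, and all distributions with costs in the family, its output has expected cost at most $\rho\,\mathrm{OPT}+\varepsilon$.*

The expectation includes the sample and the coins. Some limit on steps is needed, since $s2^d$ steps suffice to copy classes of size $2^d$ into the record.

## 2 Boosting Solution

We learn scores $g_1,\dots,g_s$, where $g_i$ depends on $x_1,\dots,x_i$. Put $g_0=0$ and $g_{s+1}=1$. We draw one threshold $U$ uniformly from $[0,1)$ and halt at the first stage $\hat\tau$ whose score exceeds $U$.

Halting at $i$ requires $g_{i-1}\le U<g_i$. For general costs, the expected cost is therefore at most
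$$\Psi(g,c)=\sum_{i=1}^{s+1}c_i\,(g_i-g_{i-1})_+ .\tag{1}$$

For work-penalty costs, $\kappa=c_1-\sum_{i\le s}(c_i-c_{i+1})_+$ is nonnegative, and
$$c_t=\kappa+\sum_{t\le i\le s}(c_i-c_{i+1})_++\sum_{i<t}(c_{i+1}-c_i)_+ .$$
We have $\Pr(\hat\tau\le i)\le\max(g_0,\dots,g_i)$ and $\Pr(\hat\tau>i)\le(1-g_i)_+$. For this family we bound the expected cost by
$$\Psi(g,c)=\kappa+\sum_{i=1}^s\Big[(c_i-c_{i+1})_+\max(g_0,\dots,g_i)+(c_{i+1}-c_i)_+(1-g_i)_+\Big].\tag{2}$$

Each bound is a maximum of affine functions of $g=(g_1,\dots,g_s)$ with coefficients in $[-1,1]$. Thus $\Psi(g,c)=\max_{w\in K(c)}w\cdot(1,g)$ for a polytope $K(c)\subseteq[-1,1]^{s+1}$, whose coordinates we index by $0,\dots,s$.

### 2.1 Score Templates

For $T\subseteq[s]$, let $\pi_T(z)=\prod_{j\in T}(1-z_j)$ indicate that no stage of $T$ votes to halt. Every function on $\{0,1\}^s$ has a unique expansion $f=\sum_T\alpha_T\pi_T$. Its degree is the largest $|T|$ that occurs. Its norm is $\|f\|=\sum_T|\alpha_T|$, which is submultiplicative.

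**Definition 3.** *Let $W\ge1$. A* $(k,\rho,W)$-template *is a list $S=(S_1,\dots,S_s)$, where $S_i$ is a function of $z_1,\dots,z_i$ with degree at most $k$ and norm at most $W$, such that $\Psi(S(z),c)\le\rho\,c_{\tau(z)}$ for all $z$ and all $c$ in the family.*

For general costs, it suffices that $S_i=p_1+\dots+p_i$ and that, with $p_{s+1}=1-S_s$,
$$p_i(z)\le\rho\,\mathcal I(\tau(z)=i)\qquad(1\le i\le s+1).\tag{3}$$
For work-penalty costs, it suffices that
$$S_i(z)=0\ \text{ for } i<\tau(z),\qquad 1\le S_i(z)\le\rho\ \text{ for } i\ge\tau(z).\tag{4}$$

There are two simple templates of degree one. Taking $p_i=2^{s-i}(z_i-\sum_{j<i}z_j)$ gives $S_s=\sum_j z_j$, so (3) holds with $\rho=2^{s-1}$ and $W=s2^{s+1}$. Taking $S_i=z_1+\dots+z_i$ gives (4) with $\rho=s$ and $W=2s$.

### 2.2 Templates of Higher Degree

We need to isolate the first vote without looking ahead, and every error must have the correct sign. We do this by damping each vote according to the number of votes before it.

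**Lemma 4.** *For integers $m,r\ge1$ there is a polynomial $R$ of degree at most $16\sqrt{mr}$ with $R(0)=1$ and $\sum_{\nu=1}^m\nu R(\nu)^2\le4^{-r}$.*

*Proof.* If $r\ge m$, take $\prod_{j\le m}(1-\nu/j)$. Otherwise let $L$ be the least odd integer with $L\ge4\sqrt{m/r}$. Define $F(\nu)=\sin(L\theta)/(L\sin\theta)$, where $\sin^2\theta=\nu/m$. This is a polynomial in $\nu$ of degree $(L-1)/2$. It satisfies $F(0)=1$, and $F(\nu)^2\le r/(16\nu)$ on $(0,m]$. Set
$$R(\nu)=F(\nu)^{2r+4}\prod_{j=1}^r(1-\nu/j).$$
Its degree is $(r+2)(L-1)+r\le16\sqrt{mr}$, and it vanishes at $1,\dots,r$. For integers $r<\nu\le m$, the product has magnitude $\binom{\nu-1}{r}\le(e\nu/r)^r$, so $|R(\nu)|\le4^{-r}(r/\nu)^2$. The sum is thus at most $16^{-r}r^4\sum_{\nu>r}\nu^{-3}\le16^{-r}r^2\le4^{-r}$. $\square$

We will twice use Bernstein's ellipse inequality. If a polynomial $\phi$ has degree at most $D$ and $|\phi|\le1$ on $[0,1]$, then
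$$|\phi(t)|\le e^{D|y|}\quad\text{for all complex $t$ with } |t|+|1-t|=\cosh y.\tag{5}$$

**Lemma 5.** *Let $y_1,\dots,y_m$ be the ORs of disjoint groups of at most $v$ votes. If $R$ has degree $D$ and $|R|\le1$ on $\{0,\dots,m\}$, then $R(y_1+\dots+y_m)$ has degree at most $Dv$ and norm at most $12^D$.*

*Proof.* Write the function as $\sum_{j\le D}a_je_j$, where $e_j$ is the $j$th elementary symmetric polynomial in the variables $1-y_l$. Each monomial is a $\pi_T$ with $|T|\le Dv$. The norm is at most the sum of the absolute coefficients of $\phi(t)=\sum_ja_j\binom mjt^j$.

For $t\in[0,1]$, $\phi(t)$ is the mean of the function when the $1-y_l$ are independent Bernoulli$(t)$ variables, so $|\phi(t)|\le1$. By (5), $|\phi|\le6^D$ on the unit circle. Each of the at most $D+1\le2^D$ coefficients therefore has magnitude at most $6^D$. $\square$

**Lemma 6.** *Let $v,m,r\ge1$ be integers, let $J=\lceil s/(vm)\rceil$, and let $k\ge\min(s,66v\sqrt{mr})$. There is a $(k,\rho,W)$-template with $W=10s^2\rho\,12^{64\sqrt{mr}}$ in each of these cases:*

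1. *general costs and $\rho=2\cdot9^{J-1}$;*
2. *general costs, $J=1$, and $\rho=1/(1-4^{-r})$;*
3. *work-penalty costs and $\rho=5J/4$.*

*Proof.* Split the stages into $J$ consecutive blocks, each made of at most $m$ consecutive groups of at most $v$ stages. Let $f_i$ indicate that stage $i$ casts the first vote in its group. Let $\nu_i$ count the earlier groups of its block that contain a vote. With $R$ from Lemma 4, put
$$o_i=f_iR(\nu_i)^2,\qquad O_j=\sum_{i\in\text{block }j}o_i .$$
If block $j$ has no vote, all its $o_i$ vanish. If $a\ge1$ of its groups contain votes, then $O_j=\sum_{\nu<a}R(\nu)^2$, so
$$1\le O_j\le\tfrac54,\qquad \sum_{i\in\text{block }j}o_i(1-\nu_i)\ge1-4^{-r}.\tag{6}$$
Also $o_i\ge0$ always, $o_i=0$ for $i<\tau$, and $o_\tau=1$ if $\tau\le s$. Hence $S_i=o_1+\dots+o_i$ satisfies (4) with $\rho=5J/4$. This is the template for case 3.

For the other cases, let $\lambda_j=\rho\,9^{1-j}$. For $i$ in block $j$, set
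$$p_i=\lambda_j\,o_i\Big(1-\nu_i-\sum_{l<j}O_l\Big).$$
If $i<\tau$, then $p_i=0$. If $i=\tau$, then $p_i=\lambda_j\le\rho$. If $i>\tau$, then either $f_i=0$, or $\nu_i\ge1$, or an earlier $O_l$ is at least 1, so $p_i\le0$. At $z=0$ we have $p_{s+1}=1$. To obtain (3), it remains to show that $S_s\ge1$ when $z\ne0$.

In case 2 this is immediate from (6). In case 1, let $j$ be the first block with a vote. It contributes at least $\frac34\lambda_j$. The $l$th subsequent block with a vote contributes at least $-\lambda_j9^{-l}\,l\,(5/4)^2$. Since $\sum_l l9^{-l}=9/64$ and $\lambda_j\ge2$,
$$S_s\ge\lambda_j\Big(\tfrac34-\tfrac{25}{16}\cdot\tfrac9{64}\Big)\ge1 .$$

Finally, let $D=\deg R$. By Lemma 5, $o_i$ has degree at most $(2D+1)v$ and norm at most $2\cdot12^{2D}$. Also $\|\nu_i\|\le2s$. So $p_i$ has degree at most $(4D+2)v\le66v\sqrt{mr}$ and norm at most $10s\rho\,12^{4D}$. Summing over $i$ gives the stated bounds in all three cases, since no degree exceeds $s$. $\square$

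### 2.3 Algorithm

Write $S_i=\sum_T\alpha_{i,T}\pi_T$. As in [1], the algorithm maintains a matrix with one weight for each example and stage. It appears in Figure 1.

> 1. For each example $a$, choose any $w^a\in K(c^a)$.
> 2. Repeat for $Q$ rounds:
>    - For each stage $i$, draw $T$ with probability $|\alpha_{i,T}|/\|S_i\|$, and put $\beta=\|S_i\|\operatorname{sign}\alpha_{i,T}$.
>    - For that stage, find $h\in\prod_{j\in T}\mathcal H_j$ minimizing $\sum_aw_i^a\,\beta\,\pi_T(h(x^a))$. Set $\gamma_i(x)=\beta\,\pi_T(h(x))$. If $S_i=0$, set $\gamma_i=0$ instead.
>    - After all stages, replace each $w^a$ by the Euclidean projection of $w^a+\frac{2}{W\sqrt Q}(1,\gamma(x^a))$ onto $K(c^a)$.
> 3. Output the average $g$ of the $Q$ functions $\gamma$, and a threshold $U$.

Figure 1: Boosting from short chains

The base learner only solves the original problem on the short chain $T$, with one cost for halting anywhere and another for passing. Since $T\subseteq[i]$, the score $g_i$ is available at stage $i$.

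**Proposition 7.** *Given a $(k,\rho,W)$-template, Figure 1 is a $(k,\rho,C_0s^5W^2)$-learner that takes $O(s^3W^2/\varepsilon^2)$ steps. Here $C_0$ is an absolute constant.*

*Proof.* Each $w^a$ performs online gradient ascent on a set of diameter at most $2\sqrt{s+1}$, with gradients of length at most $W\sqrt{s+1}$. The average regret is at most the product of these two numbers divided by $\sqrt Q$ [2]. Hence
$$\Psi(g(x^a),c^a)\le\frac1Q\sum_{\text{rounds}}w^a\cdot(1,\gamma(x^a))+\frac{2(s+1)W}{\sqrt Q}.$$

Average this over the $n$ examples and fix a chain $h^*$. Replacing every answer of the base learner by $h^*$ can only increase the right side. After this replacement, the conditional mean of $\gamma$ given the sample and the earlier rounds is $S(h^*)$. Moreover,
$$w^a\cdot(1,S(h^*(x^a)))\le\Psi(S(h^*(x^a)),c^a)\le\rho\,c^a_{\tau(h^*(x^a))}.$$
With $Q=\lceil16(s+1)^2W^2/\varepsilon^2\rceil$, the expected training value of $\Psi$ is at most $\rho\,\mathrm{OPT}+\varepsilon/2$.

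Now condition on all the sets $T$, which are independent of the sample. By Sauer's lemma, each class $\{\pi_T(h)\}$ has VC dimension $O(kd\log2k)$. A class of VC dimension $d'$ has Rademacher complexity $O(\sqrt{d'/n})$ [3]. The possible averages $g_i$ therefore have Rademacher complexity $O(W\sqrt{kd\log(2k)/n})$.

The loss $\Psi$ is $\sqrt s$-Lipschitz in the Euclidean norm. Vector contraction [4] bounds the complexity of the loss class by $\sqrt{2s}$ times the sum of the $s$ complexities. By symmetrization, the expected gap between the testing and training values of $\Psi$ is $O(s^{3/2}W\sqrt{kd\log(2k)/n})$. This is at most $\varepsilon/2$ for $n=\lfloor C_0s^5W^2d/\varepsilon^2\rfloor$. Since $\Psi$ bounds the expected cost, the claim follows. $\square$

## 3 Performance Bounds

We now show that no $k$-local method improves on this algorithm. Define
$$\rho^*(s,k)=\min\Big\{\max_{\nu\in[s]}\Lambda(\nu)\ :\ \deg\Lambda\le k,\ \Lambda(0)=0,\ \Lambda\ge1\text{ on }[s]\Big\}.$$

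**Theorem 8.** *There is an absolute constant $C$ such that the following hold for all $s\ge2$ and $1\le k\le s$. In (a) and (b), let $\rho\ge2$, $B\ge s^C$, and $b=k\min(k,\log B)$.*

**(a)** *For general costs, a $(k,\rho,B)$-learner exists if*
$$b\cdot\min(\log\rho,\log B)\ \ge\ Cs ,$$
*and none exists if the left side is at most $s/C$.*

**(b)** *For work-penalty costs, a $(k,\rho,B)$-learner exists if $b\rho\ge Cs$, and none exists if $b\rho\le s/C$.*

**(c)** *Let $2^{-s}\le\eta\le1/3$. For either family, the least $k$ that permits ratio $1+\eta$ with some finite $B$ is $\Theta\big(\sqrt{s\log(1/\eta)}\big)$.*

**(d)** *With $B$ unrestricted, the least ratio for general costs and $k=1$ is $2^{s-1}$. For work-penalty costs and any $k$, it is $\rho^*(s,k)$, and $|\rho^*(s,k)-s/k^2|\le1$.*

### 3.1 Upper Bounds

For (a) and (b), first suppose $k<66$. Then $b\le66^2$, and for large $C$ the degree-one templates suffice by Proposition 7.

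Otherwise, apply Lemma 6 with
$$a=\lfloor\min(k/66,\ (\log B)/2000)\rfloor,\qquad m=a^2,\qquad r=1,\qquad v=\lfloor k/(66a)\rfloor .$$
For $C\ge2000$ we have $a\ge1$ and $vm\ge ka/132\ge b/10^6$. Hence $J-1\le10^6s/b$. Also $12^{64a}\le B^{1/8}$.

For large $C$, the hypothesis of (a) gives $18^{J-1}\le\min(\rho,B^{1/8})$, and so $2\cdot9^{J-1}\le\rho$. The hypothesis of (b) gives $5J/4\le\rho$. In both cases $W\le20s^3B^{1/4}$. Thus $C_0s^5W^2\le B$, and Proposition 7 applies.

For (c), use case 2 of Lemma 6 with $v=1$, $m=s$ and $r=\lceil\log(1/\eta)\rceil$.

For (d), use the first degree-one template for general costs. For work-penalty costs, use $S_i=\Lambda(z_1+\dots+z_i)$ with the optimal $\Lambda$, which satisfies (4). To bound $\rho^*$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial, let $\xi=(s+1)/(s-1)$, and take
$$\Lambda(\nu)=\frac{\mathrm{Ch}_k(\xi)-\mathrm{Ch}_k\big(\xi-\frac{2\nu}{s-1}\big)}{\mathrm{Ch}_k(\xi)-1}.$$
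On $[1,s]$ this lies between $1$ and $1+2/(\mathrm{Ch}_k(\xi)-1)$. Since $\mathrm{Ch}_k(\xi)-1\ge k^2(\xi-1)$, we get $\rho^*\le1+(s-1)/k^2$.

### 3.2 Hiding a Good Chain

Fix a partition $I_1,\dots,I_q$ of $[s+1]$ whose indicator vectors belong to the cost family. Singletons are allowed for general costs. The two-part partition $I_1=[s]$, $I_2=\{s+1\}$ is allowed for both families. For a measure $P$ on $\{0,1\}^s$, write $P^T$ for its marginal on $T$.

We use Sherstov's lower bound for set disjointness [5]. There are $r\ge2$ players and $r$ strings of $M'$ bits, and each player sees every string but its own. The players must decide whether some coordinate is 1 in all the strings. With public randomness and error at most $1/3$, this takes $\Omega(\sqrt{M'}/(2^rr))$ bits of communication.

**Lemma 9.** *Suppose that $k<s$ and a $(k,\rho,B)$-learner exists. Let $P_1,\dots,P_q$ be distributions on $\{0,1\}^s$ with average $\bar P$. Suppose $\|P_t^T-\bar P^T\|_1\le\delta$ for all $t$ and all $|T|\le k$. If $\varepsilon\in(0,1)$ and $4qB\delta<\varepsilon^3$, then*
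$$\rho\sum_tP_t(\tau\in I_t)\ge1-(q+1)\varepsilon .$$

*Proof.* Let $d\to\infty$ with all other parameters fixed. Put $N=\lceil Bd/\varepsilon^3\rceil$, $M=2^d$, and $M'=\lfloor2^{d/4}\rfloor$. For large $d$ we have $Nq\delta\le d/4$.

*The data.* Give each $u\in[N]$ an independent uniform type $t(u)\in[q]$. An example is drawn by choosing $u$ uniformly. Its features are $x_1=\dots=x_s=u$, and its cost vector is the indicator of $I_{t(u)}$.

*The classes.* There are $M$ slots. Each holds a mask $A\subseteq[s]$ and an $s$-tuple of functions on $[N]$, whose components outside $A$ are replaced by zero. The class $\mathcal H_i$ consists of the $i$th components, so its VC dimension is at most $d$. Initially the slots hold independent *decoys*. A decoy has a uniform mask, and its votes at each $u$ are drawn independently from $\bar P$ before masking.

Decoys are independent of the types, and the sample covers at most an $\varepsilon$ fraction of $[N]$. At any unsampled point, every decision has expected cost $1/q$. With decoys alone, the learner's expected cost is therefore at least $(1-\varepsilon)/q$.

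*Planting.* To plant with mask $A$, draw the votes at each $u$ independently from $P_{t(u)}$, apply the mask, and overwrite a uniformly random slot. We plant $M'$ times independently, with prescribed masks $A_1,\dots,A_{M'}$.

Suppose some mask is $[s]$. That chain is later overwritten with probability at most $M'/M$. By its guarantee, the learner has expected cost at most
$$\frac\rho q\sum_tP_t(\tau\in I_t)+\varepsilon+o(1).\tag{7}$$

Suppose instead that all masks have size at most $k$. Condition on the types and consider one planting, with mask $A$, into an array of decoys. Let $L$ be the density of a planted slot relative to a decoy. Since $|P_t^A-\bar P^A|\le q\bar P^A$, we have $\chi^2(P_t^A\,\|\,\bar P^A)\le q\delta$. Under the decoy law, therefore,
$$E[L]=1,\qquad E[L^2]\le2^s(1+q\delta)^N\le2^se^{d/4}.$$
The density of the whole array is the average of $L$ over its $M$ slots. So one planting moves the decoy law by at most $\sqrt{2^se^{d/4}/M}$ in total variation.

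Each planting is a Markov kernel and cannot increase total variation. By the triangle inequality, all $M'$ plantings move the law by at most $M'\sqrt{2^se^{d/4}/M}=o(1)$. The learner's expected cost is thus at least
$$(1-\varepsilon)/q-o(1).\tag{8}$$

*The protocol.* Introduce one player for each $k$-subset $T$ of $[s]$. Player $T$ sees all the input strings except $X_T\in\{0,1\}^{M'}$. Define the masks by
$$A_a=\{i\in[s]:\ X_{T,a}=1\text{ for every }T\not\ni i\}.$$
If coordinate $a$ is 1 in every string, then $A_a=[s]$. If $X_{T,a}=0$, then $A_a\subseteq T$. So (7) applies to intersecting inputs and (8) to disjoint ones.

Make all random choices public, including the types and the sample. For $i\in T$, whether $i\in A_a$ does not depend on $X_T$. Player $T$ therefore knows $\mathcal H_i$ for every $i\in T$, and can execute any step of the learner on a subset of $T$. Announcing the resulting function takes at most $N^s$ bits. The whole simulation takes $2^{o(d)}$ bits.

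The players compute the true cost of the output rule and accept with that probability. If the lemma failed, (8) would exceed (7) by a positive constant. A constant number of repetitions would then decide disjointness with $2^{o(d)}$ bits. The number of players is fixed, so [5] requires $\Omega(2^{d/8})$ bits, a contradiction. $\square$

### 3.3 From Learners to Polynomials

Let $\|f\|_k$ be the minimum of $\sum_T\|f_T\|_\infty$ over decompositions $f(z)=\sum_{|T|=k}f_T(z_T)$. It is finite exactly when $\deg f\le k$. Fixing variables cannot increase it.

**Lemma 10.** *Suppose a $(k,\rho,B)$-learner exists. For every $\rho'\ge\rho$ there are functions $p_1,\dots,p_q$ of degree at most $k$ with*
$$\sum_tp_t=1,\qquad p_t\le\rho'\,\mathcal I(\tau\in I_t).\tag{9}$$
*For $\rho'=2\rho$, they can be chosen with $\|p_t\|_k\le1100(q+1)^4B$ for all $t<q$.*

*Proof.* If $k=s$, take the indicators themselves. Let $k<s$, $\rho'>\rho$ and $W>1$. Suppose (9) has no solution with $\|p_t\|_k\le W$ for $t<q$.

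The tuples that obey these norm bounds and sum to 1 form a compact convex set. By the minimax theorem, there are nonnegative measures $\mu_t$ on $\{0,1\}^s$ such that
$$\sum_t\int\big(p_t-\rho'\mathcal I(\tau\in I_t)\big)\,d\mu_t>0$$
for every such tuple. Substitute $p_q=1-\sum_{t<q}p_t$ and minimize over the other $p_t$. Writing $|\mu|$ for total mass, we obtain
$$|\mu_q|>W\sum_{t<q}\max_{|T|=k}\|\mu_t^T-\mu_q^T\|_1+\rho'\sum_t\mu_t(\tau\in I_t).$$

Scale so that $|\mu_q|=1$. Every $|\mu_t|$ is then within $1/W$ of 1. The distributions $P_t=\mu_t/|\mu_t|$ satisfy $\|P_t^T-P_q^T\|_1\le2/W$, so Lemma 9 applies with $\delta=4/W$. Whenever $16qB/W<\varepsilon^3$, it gives
$$\frac{\rho}{\rho'(1-1/W)}\ge1-(q+1)\varepsilon .$$
This is false for small $\varepsilon$ and large $W$. For $\rho'=2\rho$, it is false for $\varepsilon=1/(4q+4)$ and $W=1100(q+1)^4B$.

Solutions of (9) stay bounded as $\rho'$ decreases to $\rho$. A limit point handles $\rho'=\rho$. $\square$

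The next lemma is a form of the known degree-weight trade-off for OR [6, 7, 8]. We include a proof because we need its dependence on $K$.

**Lemma 11.** *Let $K\ge1$ and $V\ge e$. Suppose $f$ on $\{0,1\}^m$ is a sum of functions of at most $k$ variables whose sup norms total at most $V$. If $f(0)=1$ and $-K\le f\le0$ elsewhere, then $m<71Kk\min(k,\ln V)$.*

*Proof.* Let $F(t)$ be the mean of $f$ on independent Bernoulli$(t)$ bits. It is a polynomial of degree at most $k$, bounded by $K$ on $[0,1]$. We have $F(0)=1$ and $F(1/m)\le(1-1/m)^m\le1/e$. Expanding each summand of $f$ shows that $|F(t)|\le V(|t|+|1-t|)^k$ for complex $t$.

Put $G(\zeta)=F(\sin^2(\zeta/2))$, $y=\operatorname{Im}\zeta$, and $\sigma^2=k\min(k,\ln V)$. For $t=\sin^2(\zeta/2)$ we have $|t|+|1-t|=\cosh y$. We claim that $|G|\le e^{3/2}K$ when $|y|\le1/\sigma$.

If $\ln V\ge k$, this follows from (5). Otherwise let $y_0=\sqrt{(\ln V)/k}$. On $|y|=y_0$ we have $|G|\le Ve^{ky_0^2/2}=V^{3/2}$. Since $1/\sigma=y_0/\ln V$, Hadamard's three-lines theorem gives the claim.

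Cauchy's estimate now gives $|G''|\le2e^{3/2}K\sigma^2$ on the real line. Also $G(0)=1$, $G'(0)=0$, and $G(\theta)\le1/e$ for some $0<\theta\le\pi/\sqrt m$. Taylor's theorem yields $1-1/e\le\pi^2e^{3/2}K\sigma^2/m$, which implies the bound. $\square$

### 3.4 Lower Bounds

In (a) and (b), apply Lemma 10 with $\rho'=2\rho$. For large $C$, every sum of distinct $p_t$ has $\|\cdot\|_k$ at most $V=B^2$. Note that $k\min(k,\ln V)\le2b$.

*Part (a).* Use the partition into singletons. Put $J=\lfloor s/\lceil284b\rceil\rfloor$. We show that $2^J\le\min(2\rho,V)$, and may assume $J\ge1$.

Split $[s]$ into $J$ consecutive blocks of length at least $284b$, and call $\{s+1\}$ block $J+1$. Let $\bar p_j$ be the sum of the $p_i$ in block $j$, and let $Y_j$ be its maximum. At every input the $\bar p_j$ sum to 1, and only the one whose block contains $\tau$ can be positive. Hence $Y_j\ge1$.

Fix $j\le J$ and an input maximizing $\bar p_{j+1}$. It has no votes in blocks $1,\dots,j$. Let $f$ be $\bar p_{j+1}/Y_{j+1}$, regarded as a function of block $j$ with the other votes fixed. Then $f(0)=1$ and $f\le0$ elsewhere. By Lemma 11 with $K=2$, some input has $f<-2$. At that input $\tau$ lies in block $j$, so $\bar p_j>1+2Y_{j+1}$.

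It follows that $2^J\le Y_1\le\min(2\rho,V)$. Therefore
$$s<285\,b\,(J+1)\le855\,b\min(\log\rho,\log B).$$

*Parts (b) and (c).* Use the two-part partition. By (9), $p_2(0)\ge1$, and $f=p_2/p_2(0)$ satisfies
$$f(0)=1,\qquad 1-\rho'\le f(z)\le0\quad(z\ne0).\tag{10}$$
For (b), Lemma 11 with $K=2\rho$ gives $s<284\rho b$.

For (c), take $\rho'=\rho=1+\eta$. Then $1-f$ approximates OR on $s$ bits pointwise within $\eta$. For $2^{-s}\le\eta\le1/3$, this requires degree $\Omega(\sqrt{s\log(1/\eta)})$ [9].

*Part (d).* For work-penalty costs, take $\rho'=\rho$ in (10). Average $1-f$ over inputs with exactly $\nu$ votes. The result is a polynomial $\Lambda(\nu)$ of degree at most $k$, with $\Lambda(0)=0$ and $1\le\Lambda\le\rho$ on $[s]$. Hence $\rho\ge\rho^*$.

For an optimal $\Lambda$, let $\Delta=\max_{[0,s]}|\Lambda'|\ge1$. On $[0,s]$ its values lie in $[-\Delta/2,\rho^*+\Delta/2]$. Markov's derivative inequality gives $\Delta\le k^2(\rho^*+\Delta)/s$, so $\rho^*\ge s/k^2-1$.

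For general costs and $k=1$, use singletons and $\rho'=\rho$. The $p_i$ are affine. Define $\mu_1=2^{1-s}$ and $\mu_i=\sum_{j<i}\mu_j$ for $2\le i\le s$, so that $\sum_{j\le s}\mu_j=1$.

Fix $2\le i\le s+1$, and read $z_{s+1}$ as 1. There is a distribution with mean $\mu$ under which at most one of $z_1,\dots,z_{i-1}$ is 1 and $z_i$ equals their sum. Under it $\tau\ne i$ always, so $p_i(\mu)\le0$. Therefore $1\le p_1(\mu)\le\rho\,2^{1-s}$. This completes the proof of Theorem 8. $\square$

## 4 Application

### 4.1 Chained Boosting

Chained Boosting and its bottom-up variation are both 1-local. Theorem 8 therefore constrains them, along with any variant that changes the loss, the weights, or the order of training. In the sense of Definition 2, none has a ratio below $2^{s-1}$ for general costs. Any finite ratio requires $B=2^{\Omega(s)}$.

This is consistent with the quadratic bound of [1]. That bound certifies a chain with low margin cost once it has been found. Our lower bound concerns finding it.

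### 4.2 Manufacturing and Object Detection

Charge each wafer for the operations performed, and charge a good wafer its value if it is discarded. After rescaling, these are work-penalty costs. So are the detection costs of [1], written as pixels evaluated plus a penalty for a wrong label. We measure ratios from these natural base levels.

For these costs, it matters greatly which stages are trained together.

**Corollary 12.** *If every step must lie within $k$ consecutive stages, the least ratio for work-penalty costs, with $B$ unrestricted, is exactly $\lceil s/k\rceil$.*

*Proof.* Split the stages into consecutive blocks of length $k$, the last possibly shorter. Let $S_i$ count the blocks that have a vote among $z_1,\dots,z_i$. This satisfies (4) and uses only sets within a block.

Conversely, embed a problem of length $\lceil s/k\rceil$ at stages $1,k+1,2k+1,\dots$. Give the other stages no features and the class $\{0\}$, and make the halting cost constant within each block. Each step now sees at most one nontrivial class. Theorem 8(d) and $\rho^*(s',1)=s'$ give the bound. $\square$

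On a line with 100 stages, training one stage at a time has optimal ratio 100. Training ten adjacent stages together lowers it to 10. Training ten freely chosen stages together lowers it below 2.

## 5 Related Work

Cascades are commonly built one stage at a time [10], or by alternating minimization of a global objective [11]. Our rule carries evidence forward, as soft cascades do [12]. Backward training is known to be consistent when the base learners are universally consistent [13]. Liu et al. [14] recently proved a calibration bound for a joint cascade loss, with a tight constant that also doubles with each stage. Those two results compare with the Bayes rule. By contrast, we compare with the best chain from fixed classes, and we bound every $k$-local method.

Learning through polynomial approximation is due in the agnostic setting to Kalai et al. [15], with a one-sided version by Kanade and Thaler [16]. Gollakota et al. [17] showed that the method is essentially optimal for correlational statistical queries. Other algorithms can beat it on explicit classes such as disjunctions [18]. Lemmas 9 and 10 show that polynomials are unavoidable when access to the classes is local, however the examples are used.

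The polynomial arguments build on several earlier ideas. The doubling argument over blocks is Beigel's [19]. Geometrically weighted blocks come from Klivans and Servedio [20], and their weight trade-off was developed in [6]. Sharp trade-offs for OR appear in [7, 8, 21]. Lemma 4 follows the small-error approximations of OR [9, 22] in combining exact zeros with a Chebyshev-type factor. Lemma 5 follows a coefficient bound of Sherstov [23], and the use of Markov's inequality follows Nisan and Szegedy [24]. What Lemma 6 adds is a sign condition at every stage, met without seeing later votes. The bound (1) is a version of the multiclass hinge loss of [25], and Figure 1 uses the game view of boosting [26].

Hazan and Koren [27] proved limits on optimization oracles in online learning. Closer to our question, Okoroafor [28] showed that separate optimizers for two classes cannot efficiently implement their joint optimizer unless P = NP. That result concerns exact optimization and does not exclude learning by other means. Set disjointness has also been used when the examples are divided between two parties [29]. In Lemma 9 the examples are public and the classes are divided.

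## 6 Conclusions

Long chains can be learned almost optimally by solving chains of about the square root of their length. No method that works on shorter pieces can do so, and a polynomial sample overhead forces the pieces to be nearly as long as the pipeline.

The lower bounds are worst-case statements about access to the classes. They do not assert computational hardness for a particular class, such as pixel thresholds. They also take $d$ very large relative to $s$, because the reduction has $\binom sk$ players. Finally, our rules remember earlier votes. We leave open the optimal trade-off when each decision may use only the current stage's measurements.
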